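# The k-Median Relaxation on Random Networks: Sharp Gaps and the Exact Exponent of Branch and Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Cooper, Cornuéjols and Frieze conjectured that the strong linear programming relaxation of the $k$-median problem is asymptotically tight on sparse random graphs. They also asked how it behaves when the edges have random lengths. We disprove the conjecture: within its range, the ratio of the optimum to the bound can tend to $1+1/(2e)$.

We then take the random graph $G_n(p)$, $p\ge4\log n/n$, with independent uniform edge lengths. For $k=o(n)$ we determine both optimal values to within $o(1/p)$, with high probability. If also $k\to\infty$, the relative gap is $(1-\gamma+o(1))/\log(n/k)$, where $\gamma$ is Euler's constant. In that case the smallest branch and bound tree that uses this relaxation and branches on the location variables has $(n/k)^{(\kappa+o(1))k}$ nodes, for an explicit constant $\kappa\approx.0765$. The lower bound allows arbitrary disjunctions on these variables. It is attained by branching on single variables in a fixed order.

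## 1. Introduction

Many exact algorithms for the $k$-median problem rest on one linear program, so it matters how far its value lies from the optimum and how much branching is needed to make up the difference. Ahn, Cooper, Cornuéjols and Frieze [1] studied both questions on random instances. For networks, their results concern fairly dense graphs with unit edge lengths. This paper determines how far those results extend to sparse graphs and to random lengths.

Let $V=\{1,\dots,n\}$ carry distances $d_{ij}$. The *$k$-median problem* asks for a $k$-set $S\subseteq V$ minimizing $\sum_i\min_{j\in S}d_{ij}$. Put $Q=\{x\in[0,1]^n:\sum_jx_j=k\}$ and, for $x\in Q$,

$$z_{LP}(x)=\min\Big\{\sum_{i,j}d_{ij}y_{ij}\;:\;\sum_jy_{ij}=1,\ \ 0\le y_{ij}\le x_j\ \text{ for all }i,j\Big\}.$$

The optimum $z_{IP}$ is the minimum of $z_{LP}(x)$ over the integer points of $Q$. The value $z_{LP}$ of the relaxation is its minimum over all of $Q$.

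For $G_n(p)$ with unit lengths, Theorem 4 of [1] bounds $(z_{IP}-z_{LP})/z_{IP}$ asymptotically by $1/(e+1)$ when $p$ and $kp^2$ are both much larger than $\log n/n$. For smaller $kp^2$, the authors conjecture that the relative gap tends to zero. Their Theorems 5 and 9 give ranges, for unit lengths and for independent costs, in which branching on single variables comes close to complete enumeration. Random edge lengths are the subject of their open problem (ii).

The closest later work on that model is by Bringmann, Engels, Manthey and Rao [5]. For the complete graph with exponential lengths and $k=o(n)$, they show that a $k$-set chosen without looking at the data has expected approximation ratio $1+O(\log\log(n/k)/\log(n/k))$. Klootwijk, Manthey and Visser [11] carry this line of work to random graphs. The integrality gap turns out to be smaller than this error term, and we know of no earlier analysis of the relaxation in this model. Lower bounds for branching on general disjunctions are known for some specially constructed programs [6], [7], [8].

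In Section 2 we find $z_{IP}$ and $z_{LP}$ for unit lengths when $\log n/n\ll p\ll1$ and $2\le k=o(n)$. A constant gap reappears whenever $k(np)^j$ is of order $n$ for a fixed $j$. This refutes the conjecture.

In Section 3 we answer the network part of problem (ii) for $p\ge4\log n/n$ and $k=o(n)$. With high probability,

$$p\,z_{IP}=\log\frac nk-\log\log\frac nk+o(1),\qquad p\,(z_{IP}-z_{LP})=g_k+o(1),$$

where the explicit constants $g_k$ increase from $0$ to $1-\gamma$.

In Section 4 we assume in addition that $k\to\infty$. We find the exact exponent of the number of nodes needed to close any fixed fraction of this gap by branching on $x$. Closing all of it takes roughly the thirteenth root of the number of feasible solutions. So the superpolynomial lower bounds of [1] persist with random lengths, even for arbitrary disjunctions on $x$, but nearly complete enumeration is no longer necessary.

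An event holds *almost surely* if its failure probabilities are summable in $n$, and *with high probability* (whp) if they tend to zero. Logarithms are natural and $a^+=\max(a,0)$. Both models lead to the functions

$$\varphi_k(u)=\big(1-k+ke^{-u/k}\big)^+,\qquad u\ge0 .$$

As $k$ grows they decrease from $\varphi_1(u)=e^{-u}$ to the limit $(1-u)^+$.

We close this section with three tools. The first is standard; see [9].

**Lemma 1.** If $Y$ is binomial with at most $N$ trials and mean $m$, and $0<\varepsilon<1$, then

$$\Pr(|Y-m|\ge\varepsilon m)\le2e^{-\varepsilon^2m/3},\qquad \Pr(Y\ge m+\varepsilon N)\le e^{-2\varepsilon^2N}.$$

A *cost model* is an integrable random vector $\Delta\in\mathbb R^n$, viewed as the costs of one random client. For nonempty $S\subseteq V$ and $x\in Q$ let

$$f(S)=E\min_{j\in S}\Delta_j,\qquad F(x)=E\min\Big\{\sum_j\Delta_jy_j:\sum_jy_j=1,\ 0\le y\le x\Big\}.$$

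If $\Delta$ is a uniformly chosen row of $(d_{ij})$, then $F(x)=z_{LP}(x)/n$.

**Lemma 2.** With $\mu(r)=\sum_{j:\Delta_j\le r}x_j$,

$$F(x)=E\int_{-\infty}^{\infty}\big[(1-\mu(r))^+-\mathbf 1_{r<0}\big]\,dr .$$

*Proof.* An optimal $y$ fills the cheapest coordinates first, as in [1, Lemma 2]. It leaves weight $(1-\mu(r))^+$ on costs above $r$. The formula expresses the mean of this distribution through its tail. □

The next lemma shows that the costs of integer solutions determine those of fractional ones. Given $x\in Q$, draw vertices independently with probabilities $x_j/k$. Let $J_l$ be the set of vertices seen in the first $lk$ draws, and put $F_l(x)=Ef(J_l)$.

**Lemma 3.** For every $\varepsilon>0$ there are $L$ and $C$, independent of $n$ and $k$, such that any two cost models $\Delta,\Delta^*$ and any $x\in Q$ satisfy

$$|F(x)-F^*(x)|\le C\max_{1\le l\le L}|F_l(x)-F_l^*(x)|+\varepsilon\big(F_1^*(x)-F_2^*(x)\big).$$

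*Proof.* For $k=1$ we have $F=F_1$, so let $k\ge2$. Put $v=v(r)=(1-\mu(r)/k)^k$. Then $F_l=E\int(v^l-\mathbf 1_{r<0})\,dr$ and $(1-\mu)^+=\varphi_k(-\log v)$. By Lemma 2,

$$F_1-F=E\int R_k(v)\,v(1-v)\,dr,\qquad\text{where}\quad R_k(v)=\frac{v-\varphi_k(-\log v)}{v(1-v)} .$$

The functions $R_k$ are nonnegative and increase with $k$ to

$$R_\infty(v)=\frac{v-(1+\log v)^+}{v(1-v)}.$$

All of them equal $1/(1-v)$ for $v\le1/4$, and $R_\infty(v)\to0$ as $v\to1$. Hence they extend continuously to $[0,1]$, and $R_k\to R_\infty$ uniformly by Dini's theorem.

By Weierstrass's theorem there is therefore a finite list of polynomials that contains, for every $k\ge2$, a polynomial $\sum_lc_lv^l$ within $\varepsilon/2$ of $R_k$. For this polynomial,

$$\Big|F_1-F-\sum_lc_l(F_{l+1}-F_{l+2})\Big|\le\frac\varepsilon2(F_1-F_2).$$

The same inequality holds for $\Delta^*$. Combine the two, using $F_1-F_2\le F_1^*-F_2^*+2\max_{l\le2}|F_l-F^*_l|$. □

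## 2. A Sparse Graphical Model

Here $d_{ij}$ counts the edges on a shortest path in $G_n(p)$. Write $\lambda=np$ and $u_r=k\lambda^r/n$.

**Theorem 1.** Suppose that $\lambda/\log n\to\infty$, $p\to0$ and $2\le k=o(n)$. Then almost surely

$$z_{IP}=n\sum_{r\ge0}e^{-u_r}+o(n),\qquad z_{LP}=n\sum_{r\ge0}\varphi_k(u_r)+o(n).$$

The conjecture in [1, Section 3] is that $(z_{IP}-z_{LP})/z_{LP}\to0$ almost surely when

$$2\le k\le\log_{1/(1-p)}n,\qquad p\ge\frac{\omega\log n}{n}\ge kp^2,\qquad\omega\to\infty.\tag{1}$$

**Corollary 1.**

(a) Fix an integer $j\ge2$, and let $k=\lfloor\sqrt n\rfloor$ and $p=n^{-1+1/(2j)}$. Then (1) holds for every $\omega\to\infty$ with $\omega\le\log n$, but $(z_{IP}-z_{LP})/z_{LP}\to1/(je)$ almost surely.

(b) Under the assumptions of Theorem 1, if $kp\to0$ then almost surely $(z_{IP}-z_{LP})/z_{LP}\le1/(2e)+o(1)$.

The proof uses a routine estimate on the growth of neighborhoods; compare [4, Chapter 10]. Let $B_r(S)$ and $\Gamma_r(S)$ be the sets of vertices at distance at most $r$ and exactly $r$ from $S$. Choose $\varepsilon=\varepsilon(n)\to0$ with $\varepsilon\ge k/n$ and $\varepsilon\lambda/\log n\to\infty$.

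**Lemma 4.** Fix a set $S$ of size $s$, $1\le s\le k$. Put $\beta_r=s\lambda^r/n$, and let $j\ge1$ be least with $\beta_j>\varepsilon$. With probability $1-O(n^{-4})$ we have $B_{j+1}(S)=V$ and, uniformly in $r$,

$$|B_r(S)|=(1+o(1))\,n(1-e^{-\beta_r}).$$

*Proof.* Given the layers up to $\Gamma_r$, the size of $\Gamma_{r+1}$ is binomial with parameters $n-|B_r|$ and $1-(1-p)^{|\Gamma_r|}$.

Suppose that $r+1<j$ and that $|\Gamma_i|$ is within a factor 2 of $s\lambda^i$ for all $i\le r$. The binomial then has mean $\lambda|\Gamma_r|(1-O(\beta_{r+1}))$. By Lemma 1, its relative deviation is $O(\sqrt{\log n/\lambda^{r+1}})$ with probability $1-O(n^{-5})$. These relative errors sum to $O(\varepsilon+\sqrt{\log n/\lambda})=o(1)$. By induction, $|B_r|\sim|\Gamma_r|\sim n\beta_r$ uniformly for $r<j$.

The next layer has mean $(1+o(1))n(1-e^{-\beta_j})\ge\varepsilon n/2$, so Lemma 1 applies to it too. The earlier layers hold $O(n\min(\varepsilon,\beta_j/\lambda))$ vertices, which is negligible in comparison.

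Finally, the probability that some remaining vertex has no neighbor in $\Gamma_j$ is at most $ne^{-\varepsilon\lambda/3}=O(n^{-4})$. Since $\beta_{j+1}\to\infty$, this also gives the estimate for $r>j$. □

**Proof of Theorem 1.** Almost surely Lemma 4 holds for all singletons and for one fixed $k$-set. By Lemma 2,

$$z_{LP}(x)=\sum_{r\ge0}\sum_i\Big(1-\sum_{v\in B_r(i)}x_v\Big)^+ .$$

For a lower bound, move the sum over $i$ inside the positive part. For an upper bound, take $x_v=k/n$. This gives

$$\sum_r\big(n-k\max_v|B_r(v)|\big)^+\le z_{LP}\le\sum_r\big(n-k\min_v|B_r(v)|\big)^+ .$$

Here $k|B_r(v)|=(1+o(1))nk(1-e^{-u_r/k})$. If $u_r\ge4$, the $r$th term on each side vanishes, as does $\varphi_k(u_r)$. Otherwise it differs from $n\varphi_k(u_r)$ by $o(nu_r)$, and these errors sum to $o(n)$. This proves the formula for $z_{LP}$.

A $k$-set $S$ costs $\sum_r(n-|B_r(S)|)$, so the fixed $k$-set gives the upper bound on $z_{IP}$.

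For the lower bound, let $j$ be least with $u_j>\varepsilon$. Every $k$-set satisfies

$$|B_r(S)|\le k\max_v|B_r(v)|\le(1+o(1))nu_r ,$$

and hence $\sum_{r<j}|B_r(S)|=o(n)$. There are only $e^{o(n)}$ sets of size $k$. The second inequality of Lemma 1, applied conditionally on the earlier layers, therefore shows that almost surely all of them satisfy

$$|\Gamma_j(S)|\le n\big(1-(1-p)^{|\Gamma_{j-1}(S)|}\big)+o(n)\le n(1-e^{-u_j})+o(n).$$

Thus every $k$-set costs at least $n\sum_{r\le j}e^{-u_r}-o(n)$. Since $\sum_{r>j}e^{-u_r}=o(1)$, the proof is complete. □

**Proof of Corollary 1.** In (a) we have $kp^2\le1/n$, $k\le1/p$ and $np=n^{1/(2j)}$, which give (1) for large $n$. Also $u_j\to1$ and $k\to\infty$, so $z_{IP}/n\to j+1/e$ and $z_{LP}/n\to j$.

For (b), note that $e^{-u}-\varphi_k(u)\le\min(1/e,u,1/u)$. At most one $u_r$ lies in $[\lambda^{-1/2},\lambda^{1/2})$, so $z_{IP}-z_{LP}\le n/e+o(n)$. Since $u_0,u_1\to0$, we have $z_{LP}\ge(2-o(1))n$. □

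## 3. The Random Length Model

Now give the edges of $G_n(p)$ independent lengths, uniform on $[0,1]$, and let $d_{ij}$ be the length of a shortest path. In this section and the next we assume

$$4\log n/n\le p\le1,\qquad1\le k=o(n).\tag{2}$$

Put

$$w=\log\frac nk,\qquad\Lambda=w-\log w,\qquad g_k=\int_0^\infty\big(e^{-u}-\varphi_k(u)\big)\frac{du}u .$$

Then $w\to\infty$, $g_1=0$, $g_2\approx.275$, and $g_k$ increases to $1-\gamma\approx.423$.

**Theorem 2.** Under (2), whp

$$p\,z_{IP}=\Lambda+o(1),\qquad p\,z_{LP}=\Lambda-g_k+o(1).$$

In particular, $(z_{IP}-z_{LP})/z_{IP}=(g_k+o(1))/\log(n/k)$ whp.

We will show that the cost of a set is governed by the size of a small ball around it. Lemma 3 then replaces the network by a cost model in which fractional solutions are easy to evaluate. That model is suggested by the known description of distances between a bounded number of vertices through branching process limits [2], [3]. We need estimates that hold for all competitive $k$-sets at once, and we prove these directly.

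First we pass to exponential lengths. Give each edge $e$ of the complete graph an independent uniform variable $X_e\in[0,1]$. Our network is obtained by keeping the edges with $X_e\le p$ and giving them lengths $X_e/p$. Let $D_{ij}$ be the distances in the complete graph under the lengths $-n\log(1-X_e)$, which are exponential with mean $n$.

Janson [10] proved that $\max_{i,j}D_{ij}/\log n\to3$ in probability, so whp all $D_{ij}\le4\log n$. In that case every edge of a $D$-shortest path has $X_e\le p$, and so $np\,d_{ij}\le D_{ij}$. It follows that every edge of a $d$-shortest path has $X_e\le4\log n/n$, and so $D_{ij}\le np\,d_{ij}+O(\log^2n/n)$.

From now on $f$ and $F$ refer to a random row of $(D_{ij})$. We have shown that whp

$$p\,z_{LP}(x)=F(x)+o(1)\quad\text{uniformly on }Q.\tag{3}$$

Put $t=2\log w$ and define

$$B(S)=\{v:\min_{j\in S}D_{vj}\le t\},\qquad W(S)=\frac{|B(S)|}{w^3}.$$

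Write $W_j=W(\{j\})$ and $\overline W_j=\min(W_j,1)$. The set function $W$ is monotone and subadditive.

**Lemma 5.** Fix an integer $L\ge1$ and $\delta,\theta\in(0,1)$. Let $A$ be a fixed set of $\lceil\delta kw\rceil$ vertices. The following hold whp.

(a) Uniformly over all sets $S=J$ or $S=J\cup A$ with $|J|\le Lk$ and $W(S)\ge k/w$,

$$f(S)=\Lambda-\log\big(W(S)/k\big)+o(1).$$

(b) $W(A)=(\delta+o(1))k$.

(c) $\sum_j(W_j-1)^+=o(k)$ and $\sum_je^{-w(1-\overline W_j)}\le kw^2$.

(d) There is a set $P$ with $|P|\ge ke^{(1-\theta-o(1))w}$, together with pairwise disjoint sets $U_j\subseteq B(\{j\})$, $j\in P$, each of size at least $\theta w^3$.

*Proof.* Fix a set $S$ of size $s\ge1$, and let $\tau_m$ be the $m$th smallest distance of a vertex from $S$. We use the description of Dijkstra's algorithm from [5], [10]. When $m$ vertices have been reached, $m(n-m)$ edges leave them. By lack of memory,

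$$\tau_{m+1}-\tau_m=\frac{n\zeta_m}{m(n-m)}\qquad(s\le m<n),$$

where the $\zeta_m$ are independent exponentials of mean 1. With $\sigma_m=\sum_{i=s}^{m-1}\zeta_i/i$, it follows that

$$f(S)=\sigma_n,\qquad(1-m/n)\tau_m\le\sigma_m\le\tau_m .\tag{4}$$

Let $K\to\infty$ be an integer with $s\le K\le\lceil kw^2\rceil$, and let $\eta=w^{-1/4}$. We have $Ee^{h(\zeta_i-1)}\le e^{h^2}$ for $|h|\le1/2$, and $\sum_{i\ge K}i^{-2}\le2/K$. Doob's inequality, with exponential parameters $\pm\eta K/4$, gives

$$\Pr\Big(\max_{K\le m\le n}\Big|\sum_{i=K}^{m-1}\frac{\zeta_i-1}i\Big|>\eta\Big)\le2e^{-\eta^2K/8}.\tag{5}$$

Outside this event,

$$\sigma_m-\sigma_K=\log(m/K)+o(1)\qquad(K\le m\le n).\tag{6}$$

Suppose that (6) holds and that $b=|B(S)|\ge K$. Since $\sigma_b\le\tau_b\le t$, we get $b\le2Kw^2$, and so $bt/n\to0$. Since $\tau_{b+1}>t$, (4) gives $\sigma_{b+1}\ge t-o(1)$. By (6), $\sigma_{b+1}-\sigma_b=o(1)$. Therefore

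$$\sigma_b=t+o(1),\qquad f(S)=t+\log(n/b)+o(1).\tag{7}$$

(a) Take $K=\lceil kw^2\rceil$. There are at most $2e^{Lk(w+1)}$ sets to consider. By (5), each violates (6) with probability at most $2e^{-kw^{3/2}/8}$, so whp none does. The condition $W(S)\ge k/w$ says that $b\ge K$, and the second formula in (7) is the assertion.

(b) Take $S=A$ and $K=|A|$, so that $\sigma_K=0$. The bound in (5) tends to zero. By (6) and (7), $|B(A)|\sim|A|e^t\sim\delta kw^3$.

(c) For a singleton, $\sigma_{m+1}$ is distributed as the maximum of $m$ independent exponentials of mean 1. By (4), $\Pr(|B(\{j\})|>m)\le(1-w^{-2})^m$. Hence $\Pr(W_j>y)\le2e^{-yw}$ for $y\ge0$. Integration gives

$$E\sum_j(W_j-1)^+\le\frac{2k}w,\qquad E\sum_je^{-w(1-\overline W_j)}\le k(1+2w).$$

Now apply Markov's inequality.

(d) Put $b=\lceil\theta w^3\rceil$ and perform $\lfloor n/(bw)\rfloor$ trials. In each trial, take the first remaining vertex $j$. Run Dijkstra's algorithm from $j$ in the remaining graph until it has reached a set $U_j$ of $b$ vertices, and then delete $U_j$. Put $j$ in $P$ if the radius reached is at most $t$.

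A trial reveals nothing about edges with both ends outside $U_j$, so the remaining lengths are still independent exponentials. At most $n/w$ vertices are ever used, so step $m$ of a trial has rate at least $m(1-1/w)$. Whatever the past, a trial therefore succeeds with probability at least

$$\big(1-e^{-t(1-1/w)}\big)^{b-1}=e^{-(\theta+o(1))w}.$$

Thus $|P|$ dominates a binomial variable of mean $ke^{(1-\theta-o(1))w}\to\infty$, and Lemma 1 finishes the proof. □

For a function $\psi$ on $(0,\infty)$ write

$$\mathcal I[\psi]=\int_0^\infty\big(\psi(u)-e^{-u}\big)\frac{du}u .$$

Thus $\mathcal I[\varphi_k]=-g_k$. Since $\int_0^\infty(e^{-hu}-e^{-u})\,du/u=-\log h$, we have the scaling rule

$$\mathcal I[\psi(h\,\cdot)]=\mathcal I[\psi]-\log h\qquad(h>0).\tag{8}$$

**Lemma 6.** With $\delta,\theta,A,P$ as in Lemma 5, the following hold whp, uniformly in $x\in Q$.

(a) If $x_j=1$ for all $j$ in a possibly empty set $S$, then $F(x)\ge\Lambda+\mathcal I[\psi]-o(1)$, where

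$$\psi(u)=e^{-uW(A\cup S)/k}\Big(1-\sum_{j\notin S}x_j\big(1-e^{-uW_j/k}\big)\Big)^+ .$$

(b) If $x$ is supported on $P$, then $F(x)\le\Lambda+\mathcal I[\chi_x]+o(1)$. Here $\chi_x(u)=E(1-\sum_jx_jY_j)^+$, and the $Y_j$ are independent Bernoulli variables with mean $1-e^{-\theta u/k}$. Moreover,

$$(1-\theta u)^+\le\chi_x(u)\le e^{-\theta u}.\tag{9}$$

*Proof.* Condition on the network. Give each vertex an independent exponential clock with mean $kw^3$. Let $T_j$ be the first time a clock in $B(\{j\})$ rings, and define a cost model by

$$\Delta_j^*=\Lambda+\gamma+\log T_j .$$

The variable $\min_{j\in J}T_j$ is exponential with rate $W(J)/k$. The logarithm of an exponential of mean 1 has mean $-\gamma$. Hence

$$f^*(J)=\Lambda-\log\big(W(J)/k\big),\tag{10}$$

which is the expression in Lemma 5(a). Substituting $r=\Lambda+\gamma+\log u$ in Lemma 2 gives

$$F^*(x)=\Lambda+\mathcal I\Big[\,u\mapsto E\Big(1-\sum_jx_j\mathbf 1_{T_j\le u}\Big)^+\Big].\tag{11}$$

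(a) In both models, replace the $j$th cost by the minimum cost over $A\cup\{j\}$. This replaces $f(J)$ and $f^*(J)$ by $f(J\cup A)$ and $f^*(J\cup A)$, and it does not increase $F(x)$.

By Lemma 5(a,b) and (10), the modified models agree to within $o(1)$ on all nonempty sets of size at most $Lk$. By Lemma 5(b,c), $\delta k/2\le W(J\cup A)\le4k$ whenever $|J|\le2k$. So the modified value of $F_1^*-F_2^*$ is at most $\log(8/\delta)$. Since $\varepsilon$ in Lemma 3 is arbitrary, the modified values of $F(x)$ and $F^*(x)$ differ by $o(1)$.

For the modified model, the random variable in (11) becomes zero once a clock in $B(A\cup S)$ has rung. With probability $e^{-uW(A\cup S)/k}$ none has rung by time $u$. Conditionally on this, $\Pr(T_j\le u)$ is zero for $j\in S$ and at most $1-e^{-uW_j/k}$ for the other $j$. By Jensen's inequality the expectation in (11) is at least $\psi(u)$.

(b) We apply Lemma 3 to the unmodified models. Put $m=\lfloor k/10\rfloor$. If $|J_1|\le m$, then $k-m$ of the first $k$ draws repeat an earlier vertex while at most $m$ vertices have been seen. As $x_j\le1$, each such repeat has conditional probability at most $1/10$. Hence

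$$\Pr(|J_1|\le k/10)\le2^k10^{-9k/10}\le e^{-k}.$$

We have $W(J_l)\ge\theta|J_1|$ by Lemma 5(d), and $W(J_2)\le3k$ by Lemma 5(c). Therefore

$$F_1^*-F_2^*\le E\log\frac{3k}{\theta|J_1|}\le\log\frac{30}\theta+e^{-k}\log k=O(1).$$

If $k\le\theta w$, then Lemma 5(a) applies to every sample $J_l$ with $l\le L$. If $k>\theta w$, it applies whenever $|J_1|>k/10$. In the latter case the other samples have $|f-f^*|=O(\log n)=O(w+\log k)=O(k)$, so they contribute $O(ke^{-k})=o(1)$. In both cases $F_l-F_l^*=o(1)$ for $l\le L$, and Lemma 3 gives $F(x)=F^*(x)+o(1)$.

The events that a clock in $U_j$ has rung by time $u$ are independent for $j\in P$. Each has probability at least $1-e^{-\theta u/k}$ and implies $T_j\le u$. So the expectation in (11) is at most $\chi_x(u)$.

The first inequality of (9) follows from Jensen's inequality. For the second, $\chi_x(u)$ is convex in $x$ and equals $e^{-\theta u}$ at the vertices of $Q$. □

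**Proof of Theorem 2.** By (3) it suffices to minimize $f$ and $F$. We prove bounds for fixed $\delta,\theta$, and then let $\delta\to0$ and $\theta\to1$.

By Lemma 5(b,c), every $k$-set has $W(S\cup A)\le(1+\delta+o(1))k$. Hence

$$f(S)\ge f(S\cup A)\ge\Lambda-\log(1+\delta)-o(1).$$

A $k$-subset of $P$ has $W(S)\ge\theta k$, so $f(S)\le\Lambda-\log\theta+o(1)$. This settles $z_{IP}$.

Every $x\in Q$ has $\sum_jx_jW_j\le(1+\delta)k$ by Lemma 5(c). Take $S=\emptyset$ in Lemma 6(a). By the concavity of $1-e^{-y}$,

$$\psi(u)\ge e^{-2\delta u}\varphi_k((1+\delta)u)\ge\varphi_k((1+\delta)u)-2\delta ue^{-u}.$$

By (8), $F(x)\ge\Lambda-g_k-3\delta-o(1)$.

Finally, let $x_j=k/|P|$ on $P$ and $x_j=0$ elsewhere. The sum $\sum_jx_jY_j$ has mean $k(1-e^{-\theta u/k})$ and variance at most $uk/|P|$. Thus

$$0\le\chi_x(u)-\varphi_k(\theta u)\le\sqrt{uk/|P|}\to0 .$$

By (9), this difference is at most $e^{-\theta u}-(1-\theta u)^+$, which is integrable against $du/u$. Dominated convergence, Lemma 6(b) and (8) give $F(x)\le\Lambda-g_k-\log\theta+o(1)$. □

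## 4. Branch and Bound in the Random Length Model

A *search tree* has convex subsets of $Q$ as its nodes and $Q$ as its root. The children of a node are subsets of it that together contain all its integer points. The *bound* of a node is the infimum of $z_{LP}(x)$ over it, taken to be $+\infty$ for an empty node. The tree *certifies* $z$ if every leaf has bound at least $z$. A completed run of branch and bound certifies $z_{IP}$.

This definition includes branching on $x_j=0$ or $x_j=1$, as in [1]. It also includes branching on $\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$ with arbitrary integer coefficients. It excludes cuts and disjunctions that involve $y$.

For $0\le\alpha\le1$ put

$$\psi_\alpha(u)=e^{-\alpha u}\big(1-(1-\alpha)u\big)^+,\qquad G(\alpha)=-\mathcal I[\psi_\alpha].$$

Differentiating $\log\psi_\alpha$ shows that $\psi_\alpha(u)$ is nondecreasing in $\alpha$. So $G$ decreases continuously from $G(0)=1-\gamma$ to $G(1)=0$. Informally, $G(\alpha)$ is the advantage left to the relaxation once $\alpha k$ medians have been fixed. For $0\le c<1-\gamma$ define

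$$\kappa(c)=\max_{0\le\alpha\le1}\alpha\big(1-e^{c-G(\alpha)}\big).$$

The properties of $G$ give $0<\kappa(c)\le1-e^{\gamma-1}<.35$. Numerically, $\kappa=\kappa(0)\approx.0765$, attained near $\alpha=.42$.

**Theorem 3.** Assume (2) and $k\to\infty$. Fix $0\le c<1-\gamma$ and put $z=z_{IP}-c/p$. The following hold whp.

(a) Every search tree that certifies $z$ has at least $(n/k)^{(\kappa(c)-o(1))k}$ leaves.

(b) There is an ordering of the variables, computable in polynomial time, such that branching on single variables in this order produces at most $(n/k)^{(\kappa(c)+o(1))k}$ nodes with bound at most $z$. In particular, a tree with $(n/k)^{(\kappa(c)+o(1))k}$ nodes certifies $z$.

A search that always selects an open node of least bound branches only at nodes with bound at most $z_{IP}$. It therefore attains the exponent $\kappa$ without knowing $z_{IP}$ in advance.

*Proof.* By Theorem 2, $pz=\Lambda-c+o(1)$.

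(a) Averages of integer solutions are used in [7], [8] to keep those solutions in separate leaves. We combine this idea with an entropy count.

Let $\alpha$ attain the maximum defining $\kappa(c)$. Fix $\theta$ with $e^{c-G(\alpha)}<\theta<1$, and take $P$ from Lemma 5(d). For $x\in Q$ supported on $P$, call $j$ *heavy* if $x_j>1/w$. Let $\beta k$ be the sum of the heavy coordinates. We first show that

$$\beta\le\alpha\quad\text{implies}\quad z_{LP}(x)<z.\tag{12}$$

Fix $u$ and put $q=k(1-e^{-\theta u/k})$, so that $q\to\theta u$. Split $\sum_jx_jY_j$ into its heavy part $\mu'$ and the rest $\mu''$. Then $\mu''$ has mean $(1-\beta)q$ and variance at most $u/w$. For $0\le h\le1$,

$$(h-\mu')^+\le h(1-\mu')^+\le h\prod_{j\text{ heavy}}(1-x_jY_j),$$

and the product has expectation at most $e^{-\beta q}$. Taking $h=(1-(1-\beta)q)^+$ gives

$$\chi_x(u)\le\psi_\beta(q)+\sqrt{u/w}\le\psi_\alpha(q)+\sqrt{u/w}.$$

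The right side does not depend on $x$ and tends to $\psi_\alpha(\theta u)$. As before, (9) justifies dominated convergence. Lemma 6(b) and (8) then give, uniformly in $x$,

$$F(x)\le\Lambda-G(\alpha)-\log\theta+o(1).$$

Since $G(\alpha)+\log\theta>c$, this proves (12).

Now take a leaf. Let $\mathcal F$ be the family of $k$-subsets of $P$ whose incidence vectors lie in it, and suppose that $\mathcal F\ne\emptyset$. The average $x$ of these vectors lies in the leaf, so $\beta>\alpha$ by (12). Subadditivity of entropy, applied to a uniform member of $\mathcal F$, gives

$$\log|\mathcal F|\le\sum_{j\in P}x_j\log(e/x_j).$$

The heavy coordinates contribute at most $k\log(ew)$. By concavity, the others contribute at most $(1-\beta)k\log(|P|/k)+2k$. Hence

$$|\mathcal F|\le(|P|/k)^{(1-\alpha)k}e^{o(kw)}.$$

The leaves cover all $\binom{|P|}k\ge(|P|/k)^k$ subsets of size $k$. Their number is therefore at least

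$$(|P|/k)^{\alpha k}e^{-o(kw)}\ge e^{(\alpha(1-\theta)-o(1))kw}.$$

Let $\theta$ decrease to $e^{c-G(\alpha)}$, and recall that $e^w=n/k$.

(b) Number the vertices so that $W_1\ge\dots\ge W_n$, and put $\overline W_{n+1}=0$. Whp every $D$-shortest path lies in the network, so this order can be found from the data by shortest path computations.

A nonempty node is a pair $(m,S)$ with $S\subseteq\{1,\dots,m\}$ and $s=|S|\le k$. The variables indexed by $S$ are fixed at 1, and the rest of the first $m$ are fixed at 0. Fix $\delta\in(0,1)$ and put

$$a=\frac1k\sum_{j\in S}\overline W_j,\qquad b=\Big(1-\frac sk\Big)\overline W_{m+1},\qquad h=a+b+3\delta,\qquad\alpha=\frac{a+2\delta}h .$$

By Lemma 5(b,c), every $x$ in the node satisfies

$$W(A\cup S)\le(a+2\delta)k,\qquad\sum_{j\notin S}x_jW_j\le(b+\delta)k .$$

The function in Lemma 6(a) is thus at least $e^{-(a+2\delta)u}(1-(b+\delta)u)^+=\psi_\alpha(hu)$. By (8),

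$$F(x)\ge\Lambda-G(\alpha)-\log h-o(1).$$

Suppose that the node has bound at most $z$. Then $h\ge e^{c-G(\alpha)}-o(1)$. Since $e^{\gamma-1}>1/2$, it follows that

$$h\ge1/2,\qquad\alpha(1-h)\le\kappa(c)+o(1).\tag{13}$$

The ordering gives $a\ge(s/k)\overline W_{m+1}$, and hence $(s/k)(a+b)\le a$. So $(s/k)h\le a+3\delta=\alpha h+\delta$, and therefore $s/k\le\alpha+2\delta$. With (13) this yields

$$\frac1k\sum_{j\in S}(1-\overline W_j)=\frac sk-a\le\alpha(1-h)+4\delta\le\kappa(c)+5\delta.\tag{14}$$

By Lemma 5(c), the number of sets of size at most $k$ that satisfy (14) is at most

$$e^{(\kappa(c)+5\delta)kw}\sum_{s\le k}\frac1{s!}\Big(\sum_je^{-w(1-\overline W_j)}\Big)^s\le e^{(\kappa(c)+5\delta)kw}\,(ew^2)^k .$$

There are $n+1$ choices of $m$, and $\log n=w+\log k=o(kw)$ because $k\to\infty$. As $\delta$ is arbitrary, the stated count follows.

To certify $z$, branch at exactly those counted nodes that have $m<n$. Every leaf is then either a single integer solution or a node with bound greater than $z$. □

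## 5. Conclusion

With unit lengths, sparsity does not make the relaxation tight. In the range of Theorem 1 with $kp\to0$, the largest possible limit of $z_{IP}/z_{LP}$ is exactly $1+1/(2e)$.

With random lengths and (2), the ratio does tend to 1, but for $k\ge2$ only at the rate $1/\log(n/k)$. When $k\to\infty$, closing any fixed positive fraction of this gap by branching on $x$ takes $(n/k)^{\Theta(k)}$ nodes. No choice of disjunctions on $x$ improves the exponent obtained from a fixed ordering of the variables.

Three cases remain outside our analysis: random lengths with $k$ proportional to $n$, the tree part of problem (ii) of [1], and algorithms that cut or branch on the assignment variables.
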